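# Secure Convex Optimization in High Dimension: An Exponential Lower Bound and a Threshold at $d^{-1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In secure convex optimization, a learner minimizes a convex function through a (noisy) gradient oracle, while an adversary who sees the queries but not the answers tries to locate the minimizer. Tang, Ho and Liu gave bounds in which security costs only the reciprocal of the adversary's permitted success probability, and asked how the cost depends on the dimension. We answer this for smooth, strongly convex functions whose minimizer is uniform in the unit ball of $\mathbb R^d$, against an adversary who may know the function up to translation. Keeping him at distance $r$ from the minimizer takes at least $c\,d^{-1/4}\exp(c\,dr^4)$ queries. This holds with exact gradients and for any fixed condition number above one. We also give a protocol, which may query outside the ball, that matches the exponent $dr^4$ up to a constant factor once $dr^4\ge\log^2 d$. It uses polynomially many queries when $r\le d^{-1/4-\zeta}$ for a fixed $\zeta>0$. Thus $d^{-1/4}$ is the threshold privacy radius for polynomial query complexity.

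## 1 Introduction

An iterative optimization method moves its queries toward the solution. Anyone who watches the queries can therefore learn the solution without seeing a single response. The usual defense is replication: the learner repeats each query at several decoy locations, so that an observer cannot tell which search is real.

Federated learning is a typical example. A server broadcasts a sequence of models, and any participant can record them. The model has many parameters, and a competitor who has trained on a related task may know a great deal about the shape of the loss without knowing where its minimum lies. We ask whether decoys remain affordable in this situation.

We work in the secure stochastic convex optimization framework of Tang, Ho and Liu [9]. The learner ("she") must find the minimizer to within $\epsilon$ with probability $1-\delta$. The adversary ("he") may come within $\epsilon^{\rm adv}$ of it with probability at most $\delta^{\rm adv}$. For strongly convex functions, the bounds in [9] have order $1/(\delta^{\rm adv}\epsilon^2)$, and $\epsilon^{\rm adv}$ enters only through logarithmic factors. Their protocol is analyzed in one dimension, and they leave the dependence on the dimension open.

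Our main result is that the cost can be exponential in the dimension, and that $\epsilon^{\rm adv}$ controls the exponent. Write $r=\epsilon^{\rm adv}$. Let the minimizer be uniform in the unit ball, and require privacy for every shape of the function. When the other parameters are polynomial in $d$, the secure query complexity of smooth, strongly convex optimization is

$$
\begin{cases}
d^{O(1/\zeta)}, & r\le d^{-1/4-\zeta},\quad 0<\zeta<1/4,\\[2pt]
\exp\big(\Theta(dr^4)\big), & (\log^2 d/d)^{1/4}\le r\le c .
\end{cases}
$$

Without security, $O(\log(1/\epsilon))$ exact gradients suffice in every dimension. So the upper bound of [9] cannot be extended to general convex domains with a polynomial dependence on $d$.

The lower bound comes from hiding two small shifts in a quadratic function. The learner has to place her decoys before she can learn the second shift. Her use of the first shift tells the adversary when this has happened, and the second shift lets him pick the real query out of the decoys.

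For the upper bound, we show how to evaluate a smoothed gradient at a point without revealing its projection on a random subspace. This lets the learner get close to the minimizer before placing any decoy.

**Related work.** Tsitsiklis, Xu and Xu [10] introduced private sequential learning and the replication strategy. Xu [14] proved a matching lower bound using an adversary who outputs a random query, and extended the bound to hyperplane queries in higher dimensions. Xu, Xu and Yang [12] sharpened these results and treated noisy responses.

The closest works are [9] and a later paper of Xu, Xu and Yang [13]. The latter treats convex functions with exact gradients in one dimension, extends to separable functions, and leaves the non-separable case open. Jain and Krishnamurthy [7] study obfuscation in federated learning. We know of no earlier lower bound in this line of work that is superpolynomial in the dimension.

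Several of our tools are borrowed. Hiding random directions from an optimizer is standard in oracle lower bounds [11], and our adversary's last step is a form of minimum-distance selection [5]. Gaussian smoothing is a common optimization device [6]. Recovering a value at a hidden point by interpolation goes back to instance hiding for polynomials [3], and a Gaussian version appears in [1]. Here the function is not a polynomial and one observer sees all the queries.

## 2 Problem Formulation

Let $B(x,R)$ be the closed Euclidean ball of radius $R$ about $x$, and let $\mathcal X=B(0,1)\subset\mathbb R^d$. We write the objective as $f=g(\cdot-\theta)$. Here $\theta\in\mathcal X$ is the minimizer, and the *shape* $g$ is a convex function minimized at $0$.

A randomized learner adaptively makes queries $X_1,\dots,X_T\in\mathbb R^d$ and outputs $\widehat X$. She knows neither $g$ nor $\theta$. The adversary computes an estimate $\widehat X^{\rm adv}$ from the sequence of queries.

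**Objective.** The learner has two requirements.

**Definition 1.** A learner is *$(\epsilon,\delta)$-accurate* if $\mathbb P(\|\widehat X-\theta\|\ge\epsilon)\le\delta$ for every shape $g$ in the class and every $\theta\in\mathcal X$.

**Definition 2.** A learner is *$(r,\delta^{\rm adv})$-private* if, for every shape $g$ in the class and every estimator $\widehat X^{\rm adv}$,

$$\mathbb P\big(\|\widehat X^{\rm adv}-\theta\|\le r\big)\le\delta^{\rm adv}\qquad\text{when }\theta\text{ is uniform on }\mathcal X .$$

The estimator may depend on $g$.

**Definition 3.** The *secure query complexity* $T^*$ is the least $T$ for which some learner meets both requirements.

**Remark 1.** Privacy in [9] is required for every $f$ against every *reasonable* adversary, one who fixes his strategy in advance, has a uniform prior on the minimizer, and updates it consistently. Some restriction of this kind is necessary [13]. An adversary who fixes $g$, takes $\theta$ uniform and applies Bayes' rule is reasonable. If he succeeds on average over $\theta$, he succeeds for some $f$. Our lower bounds therefore hold for that notion too. We claim the upper bound only for Definition 2.

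### 2.1 Problem Classes

**Oracle.** As in [9], a query $x$ returns $(f(x)+Z_1,\nabla f(x)+Z_2)$, with fresh independent noise $Z_1\sim\mathcal N(0,\sigma^2)$ and $Z_2\sim\mathcal N(0,\sigma^2I_d)$. We allow $\sigma=0$.

**Functions.** Fix $Q>1$. The class $\mathcal G$ of shapes consists of the $1$-strongly convex functions on $\mathbb R^d$ that have a $Q$-Lipschitz gradient and are minimized at $0$.

On $\mathcal X$, each resulting $f$ is $2Q$-Lipschitz and satisfies $f(x)-f(\theta)\ge 2^{1-\kappa}\|x-\theta\|^\kappa$ for every $\kappa\ge2$. Our lower bounds thus apply on $\mathcal X$ to the $\kappa$-uniformly convex classes of [9], with dimension-free class parameters.

**Notation.** The letters $c,C$ denote positive constants that depend only on $Q$ and may change between occurrences. We assume $d\ge C$ throughout. We write $\gamma=\mathcal N(0,I_d/d)$, so a sample from $\gamma$ has norm close to $1$.

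## 3 Lower Bounds on Secure Query Complexity

We first describe the hard functions and the adversary, and then state the bounds. Proofs are in the appendix.

### 3.1 A two-level construction

**Difficult instances.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define the local tilt

$$h_{a,R}(x)=\langle a,x\rangle\,\chi(\|x\|/R).$$

It vanishes outside $B(0,R)$ and has gradient $a$ on $B(0,R/2)$. For an absolute constant $C_0\ge1$,

$$|h_{a,R}|\le R\|a\|,\qquad\|\nabla h_{a,R}\|\le C_0\|a\|,\qquad\|\nabla^2h_{a,R}\|_{\rm op}\le C_0\|a\|/R.\tag{1}$$

Put $\lambda=(Q+1)/2$ and $\omega=\frac{Q-1}{8C_0(Q+1)}$. Given a scale $R_1\le1/120$, set

$$\alpha_1=\omega R_1,\qquad R_2=\alpha_1/4,\qquad\alpha_2=\omega R_2 .$$

Call a pair of vectors $(u,s)$ *admissible* if $\alpha_1/2\le\|u\|\le2\alpha_1$ and $\|s\|\le2\alpha_2$. Define the centers $m_1=\theta-u-s$ and $m_2=\theta-s$, the balls $B_i=B(m_i,R_i)$, and the functions

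$$f_0=\tfrac\lambda2\|\cdot-m_1\|^2,\qquad f_1=f_0-\lambda h_{u,R_1}(\cdot-m_1),\qquad f_2=f_1-\lambda h_{s,R_2}(\cdot-m_2).$$

The learner faces $f_2$.

**Lemma 1.** *If $(u,s)$ is admissible, then $f_2=g_{u,s}(\cdot-\theta)$ for a shape $g_{u,s}\in\mathcal G$ that does not depend on $\theta$. Moreover $\theta\in B_2\subset B_1$. The function $f_2$ equals $f_0$ outside $B_1$ and equals $f_1$ outside $B_2$.*

We draw $u/\alpha_1$ and $s/\alpha_2$ independently from $\gamma$, conditioned on admissibility. We draw $\theta$ independently and uniformly from $\mathcal X$.

**The adversary.** Let

$$\tau=\frac{\alpha_1^2}{30R_1},\qquad q=\frac{\alpha_2^2}{1+\alpha_2^2},\qquad y=-\frac sq .$$

The adversary knows $(u,s)$ and takes two steps.

1. He finds the first time $t_*$ at which $|\langle X_{t_*}-X_t,u\rangle|>\tau\|X_{t_*}-X_t\|$ for some $t<t_*$. If there is none, he sets $t_*=T$.
2. Among $X_1,\dots,X_{t_*}$, he outputs a query nearest to $y$.

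The first step stops after the learner has come near $\theta$, but before she can use any response that involves $s$. For the second step, $y$ behaves like an observation of $m_2$ with noise of order $1/(R_1\sqrt d)$ in each direction. This is too noisy to be an estimate by itself. It does, however, select among $T$ candidates with error of order $\sqrt{\log T}/(R_1\sqrt d)$. That error is below $R_1$ when $\log T\ll dR_1^4$, which explains the fourth power.

**Analysis.** Run the learner on $f_0$ and on $f_1$, with the same random seed and oracle noise as in the real run. Let $X^i_t$ and $\widehat X^i$ be her queries and output on $f_i$. Define three events.

- $A_1$: $\;|\langle a-b,u\rangle|\le\tau\|a-b\|$ for all $a,b\in\{m_1,X^0_1,\dots,X^0_T\}$.
- $A_2$: $\;|\langle a-b,y-m_2\rangle|\le R_1\|a-b\|$ for all $a,b\in\{X^1_1,\dots,X^1_T\}$.
- $A_3$: $\;\|\widehat X^1-\theta\|\ge\epsilon$.

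**Lemma 2.** *Suppose $\epsilon\le\sqrt q/2$. For every learner making $T\ge1$ queries,*

$$\mathbb P(A_3^c)\le4\sqrt d\,(e/4)^{d/2},\qquad\mathbb P(A_1^c\cup A_2^c\cup A_3^c)\le C\sqrt d\,T^2e^{-cdR_1^4}.$$

**Lemma 3.** *If $A_1,A_2,A_3$ hold and $\|\widehat X-\theta\|<\epsilon$, then $\|\widehat X^{\rm adv}-\theta\|\le5R_1$.*

### 3.2 The resulting bounds

**Theorem 1.** *Let $C\epsilon\le r\le1$ and $\sigma\ge0$. For every $(\epsilon,\delta)$-accurate learner making $T\ge1$ queries, there are a shape $g\in\mathcal G$ and an estimator such that, for uniform $\theta$,*

$$\mathbb P\big(\|\widehat X^{\rm adv}-\theta\|\le r\big)\ge1-\delta-C\sqrt d\,T^2e^{-cdr^4}.\tag{2}$$

*Furthermore, if $\delta\le1/4$ and $\delta^{\rm adv}\le1/2$, then*

$$T^*\ \ge\ c\,d^{-1/4}\exp(c\,dr^4)\;+\;\frac{c\,\sigma^2d}{\delta^{\rm adv}\epsilon^2}.$$

The first term is the main point. The adversary behind it does not need to know the learner's algorithm. The second term follows the proportional-sampling argument of [9, 14] and makes the factor $d$ explicit.

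**Remark 2.** The exponential term comes from requiring privacy for every shape. A learner who shares the adversary's prior on the whole function can sample further functions from it, simulate her algorithm on each, and interleave the runs in random order. The runs are then exchangeable. In our construction, the learner lacks only two vectors of length $O(r)$, both independent of $\theta$.

## 4 A Matching Secure Optimization Strategy

Theorem 1 suggests placing the decoys as late as possible, when the learner is already within about $r$ of the minimizer. She must then get that close without disclosing where she is. Our protocol hides the component of $\theta$ in a random subspace of dimension about $dr^2$.

Let

$$M=\frac{d(1+\sigma)}{\delta^{\rm adv}},\qquad\ell=\log M,\qquad T_0(\epsilon,\delta)=\frac{\sigma^2(d+\log(1/\delta))}{\epsilon^2}+\log\frac1\epsilon .$$

The protocol has a parameter $\Lambda$. We assume

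$$r\ge C\sqrt{\ell/d},\qquad C\le\Lambda\le c/r,\tag{3}$$

with $C$ sufficiently large and $c$ sufficiently small. Set

$$k=\lceil100r^2d\rceil,\qquad p=k/d,\qquad\rho=\Lambda r .$$

Let $\Pi$ be the orthogonal projection on a uniformly random $k$-dimensional subspace $S$, and let $\Pi^\perp=I-\Pi$. The smoothed gradient of the shape at radius $\varrho$ is

$$F_\varrho(z)=\mathbb E_{\xi\sim\gamma}\nabla g(z+\varrho\xi).$$

**Lemma 4 (Hidden evaluation).** *There is a procedure $\mathrm{Eval}(x,\Pi,\varrho)$, for $\varrho\ge\rho$, that makes at most $\exp(C\ell^2/\log\Lambda)$ queries and returns a vector $\widehat F$, with the following properties.*

*(a) Its queries are a function of $\Pi^\perp x$, $\varrho$ and fresh randomness.*

*(b) Fix $g\in\mathcal G$, $\theta\in\mathcal X$ and $x\ne0$ with $\|x-\theta\|\le6Q\varrho$. With probability at least $1-CM^{-3}$ over $\Pi$, the procedure and the oracle,*

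$$\|\widehat F-F_\varrho(x-\theta)\|\le\varrho M^{-4}.$$

The second ingredient is ordinary mini-batch gradient descent.

**Lemma 5.** *For $\epsilon,\delta\le1/2$, there is a routine $\mathrm{GD}(\epsilon,\delta)$ making at most $CT_0(\epsilon,\delta)$ queries. From any start $x$ with $\|x-\theta\|\le3$, its error is less than $\epsilon$ with probability at least $1-\delta$. The displacements of its queries and output from $x$ depend only on $g$, $x-\theta$ and the oracle noise.*

The protocol has three phases.

**Phase 1: hidden descent.** Draw $\Pi$. Let $\rho_t=\rho\,(1-\frac1{2Q})^{t-n}$ for $1\le t\le n$, where $n$ is the least integer giving $\rho_1\ge M^3$. With independent $\xi_t\sim\gamma$, compute

$$x_1=\rho_1\xi_0,\qquad x_{t+1}=x_t-\tfrac1Q\,\mathrm{Eval}(x_t,\Pi,\rho_t)+\rho_t\xi_t\quad(t<n).$$

The only queries are those made by Eval. Put $\bar x=x_n$.

**Phase 2: placing and testing decoys.** Let $N=\lceil\exp(C_1(k\rho^2+\ell))\rceil$ for a large constant $C_1$. Draw $j^*$ uniformly from $\{1,\dots,N\}$. Set

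$$x^{(j^*)}=\bar x,\qquad x^{(j)}=\Pi^\perp\bar x+\|\Pi\bar x\|\,w_j\quad(j\ne j^*),$$

where the $w_j$ are independent uniform unit vectors in $S$.

To *replicate* GD over an index set $\Gamma\ni j^*$, run it from $\bar x$ and replace each query $\bar x+v$ by the queries $x^{(j)}+v$ for $j\in\Gamma$, in increasing order of $j$. Only the response for $j^*$ is used.

Replicate $\mathrm{GD}(M^{-3},M^{-2})$ over all $N$ indices, and let $\bar x+\Delta$ be its output. Call $j$ *certified* if $\|x^{(j)}+\Delta\|\le1-M^{-3}$.

**Phase 3: final descent.** Let $L=\lceil2/\delta^{\rm adv}\rceil$. Suppose that $\|\bar x\|\le2$, that $j^*$ is certified, and that at least $L$ indices are certified. Split the certified indices by a fixed rule into groups of size between $L$ and $2L$. Replicate $\mathrm{GD}(\epsilon,\delta)$ over the group $\Gamma$ containing $j^*$.

If any of the three conditions fails, set $\Gamma=\emptyset$ and run $\mathrm{GD}(\epsilon,\delta)$ from the origin. In both cases, return the output of GD. Any unused budget is spent on queries at the origin.

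**Theorem 2.** *Assume (3) and $\epsilon,\delta,\delta^{\rm adv}\le1/2$. The protocol is $(\epsilon,\delta)$-accurate and $(r,\delta^{\rm adv})$-private, and it gives*

$$T^*\ \le\ \frac{C}{\delta^{\rm adv}}\,T_0(\epsilon,\delta)+\exp\Big(C\Lambda^2dr^4+\frac{C\ell^2}{\log\Lambda}\Big).$$

**Corollary 1.** *Let $\delta\le1/4$, $\delta^{\rm adv}\le1/2$ and $\epsilon\le cr$. Suppose that $\sigma$, $1/\epsilon$, $1/\delta$ and $1/\delta^{\rm adv}$ are at most a fixed power of $d$. Then, as $d\to\infty$:*

*(a) if $r\le d^{-1/4-\zeta}$ for a fixed $\zeta\in(0,1/4)$, then $T^*\le d^{O(1/\zeta)}$;*

*(b) if $(\log^2d/d)^{1/4}\le r\le c$, then $T^*=\exp(\Theta(dr^4))$.*

**Remark 3.** The exponential cost is additive and does not depend on $\epsilon$. For $\sigma>0$, constant $\delta$ and sufficiently small $\epsilon$, the two theorems give $T^*=\Theta(\sigma^2d/(\delta^{\rm adv}\epsilon^2))$, in agreement with the rate in [9].

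**Remark 4.** We have $\frac12\|x-\theta\|^2\le f(x)-f(\theta)\le\frac Q2\|x-\theta\|^2$, so the results transfer to function error. If the adversary's tolerance $\epsilon^{\rm adv}$ is measured in function value, the exponent is $d(\epsilon^{\rm adv})^2$ and the threshold is $d^{-1/2}$.

## 5 Discussion and Future Directions

We have located the privacy radius at which secure convex optimization stops having polynomial query complexity, and found the exponent beyond it. Several questions remain.

- Theorem 1 holds whether or not queries are confined to $\mathcal X$, but our protocol queries at distances polynomial in $M$. Confining the queries might lower the threshold.
- The lower bound compares the uniform law on the ball with a Gaussian. It does not cover the cube, on which the bounds of [9] are stated.
- We do not know whether the quasi-polynomial term at $r\approx d^{-1/4}$ is necessary, or whether nonsmooth functions have a smaller threshold.

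## Broader Impact

These results are theoretical. They show that a decoy scheme that is safe in low dimension can fail for a large model against a simple attack. The attack relies on precise knowledge of the shape of the loss, and the protocol is not meant to be practical.

## References

[1] S. Aaronson and A. Arkhipov. The computational complexity of linear optics. *Theory of Computing*, 9, 2013.

[2] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[3] D. Beaver and J. Feigenbaum. Hiding instances in multioracle queries. *STACS*, 1990.

[4] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22, 2003.

[5] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[6] J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22, 2012.

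[7] A. Jain and V. Krishnamurthy. Controlling federated learning for covertness. arXiv:2308.08825.

[8] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[9] W. Tang, C.-J. Ho and Y. Liu. Optimal query complexity of secure stochastic convex optimization. *NeurIPS*, 2020. Revised version: arXiv:2104.01926.

[10] J. Tsitsiklis, K. Xu and Z. Xu. Private sequential learning. *COLT*, 2018. arXiv:1805.02136.

[11] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[12] J. Xu, K. Xu and D. Yang. Optimal query complexity for private sequential learning against eavesdropping. arXiv:1909.09836.

[13] J. Xu, K. Xu and D. Yang. Learner-private convex optimization. *ICML*, 2021. arXiv:2102.11976.

[14] K. Xu. Query complexity of Bayesian private learning. *NeurIPS*, 2018. Extended version: arXiv:1911.06903.

## A Proofs of the Lemmas

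We use four standard facts.

**(F1)** If $\xi\sim\gamma$, then $\|\xi\|\in[1/2,2]$ except with probability $2e^{-cd}$. The same holds for the projection of $\xi$ on a fixed hyperplane through the origin.

**(F2)** Let $w$ be uniform on the unit sphere of $\mathbb R^m$, let $v$ be a unit vector, and let $a\ge0$. Then $\mathbb P(\langle w,v\rangle\ge a)\le e^{-ma^2/2}$ [2]. The same bound follows for $w$ uniform in the unit ball. On the sphere, for $m\ge10$ and $a\le1/2$, we also have

$$\mathbb P(\langle w,v\rangle\ge a)\ge e^{-ma^2}/(7m).$$

To see this, integrate the density of $\langle w,v\rangle$, which is at least $\frac12(1-t^2)^{(m-3)/2}$, over $[a,a+1/m]$.

**(F3)** For fixed $x$, we have $\frac34\sqrt p\,\|x\|\le\|\Pi x\|\le2\sqrt p\,\|x\|$ except with probability $2e^{-ck}$ [4].

**(F4)** Every $H\in L^2(\gamma)$ has an orthogonal decomposition $H=\sum_{j\ge0}H_j$ by Hermite degree, with $H_0=\mathbb EH$. For $|\eta|<1$, the identity

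$$\mathbb E_{\xi\sim\gamma}H\big(\eta G+\sqrt{1-\eta^2}\,\xi\big)=\sum_j\eta^jH_j(G)$$

holds in $L^2$ over $G\sim\gamma$ [8, Chapter 11]. We apply this coordinatewise to vector-valued $H$.

### A.1 Proof of Lemma 1

As a function of $x-\theta$, $f_2(x)$ depends only on $(u,s)$. By (1), the Hessians of the two tilts have total operator norm at most $4C_0\omega\le\frac{Q-1}{Q+1}$. Hence $I\preceq\nabla^2f_2\preceq QI$.

Since $\omega\le1/8$, we have $\|\theta-m_1\|\le3\alpha_1\le R_1/2$ and $\|\theta-m_2\|\le R_2/4$. Thus $\theta\in B_2$ and

$$\nabla f_2(\theta)=\lambda(u+s)-\lambda u-\lambda s=0 .$$

Also $\|m_2-m_1\|+R_2\le3\alpha_1\le R_1$, so $B_2\subset B_1$. The remaining claims follow from the supports of the tilts. ∎

### A.2 Proof of Lemma 2

Let $\mathbb G$ be the law under which $\theta$, $u/\alpha_1$ and $s/\alpha_2$ are independent samples from $\gamma$, with no conditioning. The seed and the oracle noise keep their laws. We regard the learner as defined on all response sequences, so the three events make sense under $\mathbb G$.

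By Stirling's formula,

$$\frac1{2\sqrt d}\Big(\frac{2\pi e}d\Big)^{d/2}\le\operatorname{vol}(\mathcal X)\le\Big(\frac{2\pi e}d\Big)^{d/2}.$$

The density of $\gamma$ on $\mathcal X$ is at least $(d/2\pi e)^{d/2}$. By (F1), admissibility has probability at least $1/2$. Therefore

$$\mathbb P(E)\le4\sqrt d\;\mathbb G(E)\qquad\text{for every event }E.\tag{4}$$

Fix the seed and the noise for the rest of the proof.

*The event $A_1$.* The run on $f_0$ is determined by $m_1$. Under $\mathbb G$, given $m_1$, the vector $u$ is Gaussian. Its mean is $-\alpha_1^2m_1/(1+\alpha_1^2+\alpha_2^2)$, and its covariance is at most $\alpha_1^2I/d$.

If $\|m_1\|\le2$, the mean has norm at most $2\alpha_1^2=60R_1\tau\le\tau/2$. Since $\tau=\omega\alpha_1/30$, each pair $a,b$ then violates the inequality in $A_1$ with probability at most $2e^{-\omega^2d/7200}$. Under $\mathbb P$ we always have $\|m_1\|\le2$. A union bound and (4) give

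$$\mathbb P(A_1^c)\le4\sqrt d\,(T+1)^2e^{-cd}.$$

*The event $A_2$.* The run on $f_1$ is determined by $(m_2,u)$. Under $\mathbb G$, given $(m_2,u)$,

$$s\sim\mathcal N(-qm_2,\;qI/d),\qquad\text{so}\qquad y-m_2\sim\mathcal N\big(0,\;I/(qd)\big).$$

A union bound and (4) give $\mathbb P(A_2^c)\le4\sqrt d\,T^2e^{-qdR_1^2/2}$. Here $q\ge\omega^4R_1^2/32$.

*The event $A_3$.* Under the same conditioning, $\widehat X^1$ is fixed and $\theta=m_2+s$ has density at most $(d/2\pi q)^{d/2}$. A ball of radius $\sqrt q/2$ therefore has probability at most $(e/4)^{d/2}$. By (4), $\mathbb P(A_3^c)\le4\sqrt d\,(e/4)^{d/2}$.

Adding the three bounds completes the proof. ∎

### A.3 Proof of Lemma 3

Let $t_i$ be the first time the real run queries $B_i$. If it never queried $B_2$, it would coincide with the run on $f_1$. Then $\widehat X=\widehat X^1$, which contradicts $A_3$. Hence $t_1\le t_2\le T$. By Lemma 1 and induction on $t$,

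$$X_t=X^0_t\ \ (t\le t_1),\qquad X_t=X^1_t\ \ (t\le t_2).$$

We claim that $t_1\le t_*\le t_2$. The first inequality follows from $A_1$. For the second, use $m_2=m_1+u$ and $A_1$ to get

$$\langle X_{t_2}-m_1,u\rangle\ge\|u\|(\|u\|-R_2)\ge\frac{\alpha_1^2}8,\qquad\langle X_{t_1}-m_1,u\rangle\le\tau R_1=\frac{\alpha_1^2}{30}.$$

Both queries lie in $B_1$, so

$$\langle X_{t_2}-X_{t_1},u\rangle>\frac{\alpha_1^2}{15}=2R_1\tau\ge\tau\|X_{t_2}-X_{t_1}\| .$$

This proves the claim.

The adversary's list therefore contains $X_{t_1}$ and consists of queries from the run on $f_1$. Let $X$ be his choice. Put $a=\|X-m_2\|$ and $a'=\|X_{t_1}-m_2\|\le2R_1$. Expanding $\|X-y\|^2\le\|X_{t_1}-y\|^2$ and applying $A_2$ gives

$$a^2-a'^2\le2\langle X-X_{t_1},\,y-m_2\rangle\le2R_1(a+a').$$

Thus $a\le4R_1$, and $\|X-\theta\|\le a+\|s\|\le5R_1$. ∎

### A.4 Proof of Lemma 4

We first record the consequences of (3) used here and in Appendix B.2. We have

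$$10r\le\sqrt p\le11r\le\rho,\qquad\rho\ge1/M,\qquad\log\Lambda\le\ell .$$

We may take $\rho$ to be below any given constant. We may also take $d\ge k\ge C\ell$ with $C$ as large as needed, so that terms of order $e^{-ck}$ or $e^{-cd}$ are at most $M^{-4}$.

*The queries.* Let $v$ be the unit vector along $\Pi^\perp x$, or a fixed unit vector if $\Pi^\perp x=0$. Consider all pairs $(a,\psi)$ of integer multiples of $\varrho/(4d)$ with $|a|\le2M\varrho$ and $0<\psi\le2\varrho$. There are at most $M^4$ pairs. For each pair, query $n_0$ independent samples from $\mathcal N(av,\psi^2I/d)$, where

$$J=\lceil14\ell/\log\Lambda\rceil,\qquad n_0=\lceil M^{CJ}\rceil .$$

This gives (a) and the query bound.

The remaining steps are private computation. If one of them cannot be carried out, the procedure returns $0$. From now on assume the hypotheses of (b), and put $z=x-\theta$. Then $\|x\|\le1+6Q\varrho$, and since $6Q\rho\le1$,

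$$\frac{\sqrt p\,\|x\|}{\varrho}\le\frac{2\sqrt p}{\rho}\le\frac{22}\Lambda .\tag{5}$$

*Step 1: a Gaussian direction from $x$ to the line $\mathbb Rv$.* Let $\hat x=x/\|x\|$. Write $v=\hat x\cos\phi+w\sin\phi$, where $w\perp\hat x$ is a unit vector and $\sin\phi=\|\Pi x\|/\|x\|$. Almost surely $0<\phi<\pi/2$. The law of $S$ is invariant under orthogonal maps that fix $x$, so $w$ is uniform on the unit sphere of $x^\perp$.

Independently draw $G_1\sim\mathcal N(0,1/d)$ and $G_2\ge0$ with $dG_2^2\sim\chi^2_{d-1}$. Then

$$G=G_1\hat x+G_2w\sim\gamma .$$

Let $E_0$ be the event that $\sin\phi\le2\sqrt p$, $\|G\|\le2$ and $G_2\ge1/2$. By (F1) and (F3), $\mathbb P(E_0^c)\le M^{-3}$. On $E_0$ we have $\tan\phi\le3\sqrt p\le1/8$, and we define

$$\eta_0=\frac{\|x\|\tan\phi}{\varrho\,(G_2-G_1\tan\phi)} .$$

With this choice, $x+\varrho\eta_0G$ lies on the line $\mathbb Rv$. By (5),

$$0<\eta_0\le\bar\eta:=264/\Lambda\le1/8 .$$

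*Step 2: estimating nearby Gaussian averages.* Let $H(\xi)=\nabla g(z+\varrho\xi)$, so that $\|H\|_{L^2(\gamma)}\le C\varrho$. Define

$$\Phi(\eta)=\mathbb E_{\xi\sim\gamma}H\big(\eta G+\sqrt{1-\eta^2}\,\xi\big).$$

Our target is $\Phi(0)=F_\varrho(z)$. Work on $E_0$, and take the nodes

$$\eta_i=\eta_0\Big(1+\frac i{Jd}\Big)\le2\bar\eta,\qquad0\le i\le J .$$

Then $\Phi(\eta_i)$ is the mean of $\nabla f$ under $\mathcal N(\mu_i,\psi_i^2I/d)$, where

$$\mu_i=x+\varrho\eta_iG,\qquad\psi_i=\varrho\sqrt{1-\eta_i^2}\in[\varrho/2,\varrho].$$

The point $\mu_0$ lies on $\mathbb Rv$ and has norm at most $2M\varrho$. Also $\|\mu_i-\mu_0\|\le\varrho/(4d)$. So some queried pair $(a,\psi)$ satisfies

$$\|\mu_i-av\|\le\psi_i/d,\qquad1+1/d\le\psi/\psi_i\le1+2/d .$$

The density of $\mathcal N(\mu_i,\psi_i^2I/d)$ relative to $\mathcal N(av,\psi^2I/d)$ is everywhere at most

$$\Big(\frac\psi{\psi_i}\Big)^d\exp\Big(\frac{d\,\|\mu_i-av\|^2}{2(\psi^2-\psi_i^2)}\Big)\le e^{2+1/4}<10 .$$

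Weight the $n_0$ gradient responses for this pair by this density ratio, and let $\widehat\Phi_i$ be their average. Each response has second moment at most $C\varrho^2+\sigma^2d\le CM^4\varrho^2$. Given $(\Pi,G)$, the estimate $\widehat\Phi_i$ is therefore unbiased for $\Phi(\eta_i)$, with root mean square error at most $CM^2\varrho/\sqrt{n_0}$.

*Step 3: extrapolating to zero.* Return the value at $0$ of the interpolating polynomial:

$$\widehat F=\sum_{i=0}^J\beta_i\widehat\Phi_i,\qquad\beta_i=\prod_{i'\ne i}\frac{\eta_{i'}}{\eta_{i'}-\eta_i}.$$

We have $|\beta_i|\le(2Jd)^J$ and $J\le M$. With a large enough constant in $n_0$,

$$\mathbb E\Big[\mathbf 1_{E_0}\Big\|\widehat F-\sum_i\beta_i\Phi(\eta_i)\Big\|\Big]\le\varrho M^{-7}.\tag{6}$$

It remains to bound the interpolation error. Since $G\sim\gamma$ and $H$ is a fixed function, $\mathbb E\|H_j(G)\|\le C\varrho$ for every $j$. So the series in (F4) almost surely converges uniformly on $|\eta|\le1/2$. Both sides of (F4) are then continuous in $\eta$. Almost surely, therefore, $\Phi(\eta)=\sum_j\eta^jH_j(G)$ for all such $\eta$ at once, including our random nodes.

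Interpolation is exact in degrees $j\le J$. For $j>J$, the divided-difference formula for the remainder gives

$$\sum_i\beta_i\eta_i^j=(-1)^J\,\eta_0\cdots\eta_J\sum_{\substack{a_0+\dots+a_J=j-J-1\\ a_i\ge0}}\eta_0^{a_0}\cdots\eta_J^{a_J}.$$

The last sum has $\binom{j-1}J\le2^j$ terms, so the expression has absolute value at most $(4\bar\eta)^j$. For large $\Lambda$ we have $4\bar\eta\le\Lambda^{-1/2}\le1/2$. Hence

$$\mathbb E\Big[\mathbf 1_{E_0}\Big\|\sum_i\beta_i\Phi(\eta_i)-\Phi(0)\Big\|\Big]\le C\varrho\sum_{j>J}\Lambda^{-j/2}\le C\varrho M^{-7}.\tag{7}$$

Part (b) follows from (6), (7), Markov's inequality and the bound on $\mathbb P(E_0^c)$. ∎

### A.5 Proof of Lemma 5

Let $a=1-1/Q$. Every $g\in\mathcal G$ satisfies the standard contraction inequality

$$\|z-\nabla g(z)/Q\|\le a\|z\| .\tag{8}$$

Take $m\le C\log(1/\epsilon)$ gradient steps of size $1/Q$, where $3a^m<\epsilon/2$. In the step that is followed by $i$ more steps, average $\lceil ba^i\rceil$ responses, where

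$$b=1+C\sigma^2(d+\log(1/\delta))/\epsilon^2 .$$

This uses at most $Qb+m$ queries. By (8), the final error is at most

$$3a^m+\frac\sigma{\sqrt b}\sum_{i<m}a^{i/2}\|W_i\|,$$

where the $W_i$ are standard Gaussian vectors. With probability at least $1-\delta$, we have $\|W_i\|\le\sqrt d+\sqrt{2\log(2^{i+1}/\delta)}$ for all $i$. The second term is then at most $\epsilon/2$. The claim about displacements holds because $\nabla f(x+v)=\nabla g(x-\theta+v)$. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 1

*The exponential term.* Take $R_1=r/120$. Since $\sqrt q\ge cR_1$, the hypothesis $r\ge C\epsilon$ gives $\epsilon\le\sqrt q/2$. By accuracy and Lemmas 1–3, inequality (2) holds on average over $(u,s)$. The minimizer is uniform and independent of $(u,s)$, so (2) holds for some fixed shape $g_{u,s}$.

If the learner is also private, with $\delta\le1/4$ and $\delta^{\rm adv}\le1/2$, then (2) forces $C\sqrt d\,T^2e^{-cdr^4}\ge1/4$. This gives the first term.

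*The noise term.* Assume $\sigma>0$. Now take $R_1$ to be a constant multiple of $\epsilon$, large enough that $\epsilon\le\sqrt q/2$. The hypothesis $r\ge C\epsilon$ gives $R_1\le r/120$. Let $K$ be the number of queries in $B_2$ during the real run.

Let $P_1$ and $P_2$ be the joint laws of $(\theta,u,s)$, the seed and the responses, in the runs on $f_1$ and $f_2$ respectively. By (1) and the chain rule,

$$D_{\rm KL}(P_2\|P_1)=\frac1{2\sigma^2}\,\mathbb E\sum_t\Big(|f_2-f_1|^2+\|\nabla f_2-\nabla f_1\|^2\Big)(X_t)\le\frac{C\epsilon^2}{\sigma^2}\,\mathbb EK .$$

The learner's error is below $\epsilon$ with probability at least $3/4$ under $P_2$. By Lemma 2, this probability is at most $4\sqrt d\,(e/4)^{d/2}$ under $P_1$. Data processing gives $D_{\rm KL}(P_2\|P_1)\ge cd$, so $\mathbb EK\ge c\sigma^2d/\epsilon^2$.

Every point of $B_2$ is within $r$ of $\theta$. An adversary who outputs a uniformly random query thus succeeds with probability at least $\mathbb EK/T$. Privacy gives $T\ge\mathbb EK/\delta^{\rm adv}$. Averaging the two lower bounds on $T$ proves the theorem. ∎

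### B.2 Proof of Theorem 2

*Accuracy and cost.* The final run of GD always starts within distance $3$ of $\theta$. Lemma 5 therefore gives accuracy for every $g$ and $\theta$.

We have $n\le C\ell$. The three phases use at most

$$n\exp(C\ell^2/\log\Lambda)+NM^C+CL\,T_0(\epsilon,\delta)$$

queries. This is within the stated bound, since $k\rho^2\le121\Lambda^2dr^4$ and $\log\Lambda\le\ell$.

For privacy, fix $g$ and let $\theta$ be uniform.

*Step 1: an ideal process.* Modify Phase 1 as follows. Start from $x_1=\theta+\rho_1\xi_0$. Still call Eval at each step, but use $F_{\rho_t}(x_t-\theta)$ in the update in place of its output. Then $z_t=x_t-\theta$ satisfies

$$z_1=\rho_1\xi_0,\qquad z_{t+1}=z_t-\tfrac1QF_{\rho_t}(z_t)+\rho_t\xi_t .$$

In this ideal process, $\theta$, $\Pi$ and the sequence $(z_t)$ are mutually independent.

Averaging (8) gives $\|z-F_\varrho(z)/Q\|\le(1-1/Q)\|z\|+\varrho$. If $\|z_t\|\le6Q\rho_t$ and $\|\xi_t\|\le2$, it follows that

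$$\|z_{t+1}\|\le(6Q-3)\rho_t=6Q\rho_{t+1}.$$

By (F1) and induction, with probability at least $1-CM^{-3}$,

$$\|z_t\|\le6Q\rho_t\qquad\text{for all }t\le n.\tag{9}$$

Couple the real and ideal processes one step at a time, with the same $\theta$ and $\Pi$. Two Gaussians with covariance $\varrho^2I/d$ and means at distance $D$ are within $D\sqrt d/\varrho$ in total variation. The starting points can thus be made equal except with probability $\sqrt d/\rho_1\le M^{-2}$.

While the processes agree, let them share the call to Eval, with output $\widehat F_t$. The probability that they first disagree at update $t$ is at most

$$\mathbb E_{\rm ideal}\min\Big\{1,\ \frac{\sqrt d}{\rho_t}\big\|\widehat F_t-F_{\rho_t}(z_t)\big\|\Big\}\le CM^{-3}.$$

Here we used (9) and Lemma 4(b). The lemma applies because $\Pi$ is independent of $(\theta,z_t)$ in the ideal process. Summing over $t$, the two processes agree except with probability $CM^{-2}$. From now on we work in the ideal process and write $z=z_n=\bar x-\theta$.

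*Step 2: the adversary's posterior.* Generate in advance the oracle noise for the responses that GD uses in Phases 2 and 3. Let $\mathcal I$ consist of this noise, $\Pi$, $\Pi^\perp\theta$, the sequence $(z_t)$, and the Phase 1 queries.

We have $\Pi^\perp x_t=\Pi^\perp\theta+\Pi^\perp z_t$. By Lemma 4(a), the Phase 1 queries reveal nothing about $\theta$ beyond the other components of $\mathcal I$. Given $\mathcal I$, the point $\bar x$ is therefore uniform on

$$\{x\in\Pi^\perp\bar x+S:\ \|x-z\|\le1\}.$$

Condition also on $b=\|\Pi\bar x\|$. The decoys are independent and uniform on the sphere of radius $b$ about $\Pi^\perp\bar x$ in this affine space. The true point is uniform on the part of that sphere where $\|x-z\|\le1$. Relative to the product of uniform measures, the joint density of $(j^*,x^{(1)},\dots,x^{(N)})$ is thus proportional to $\mathbf 1\{\|x^{(j^*)}-z\|\le1\}$.

Let $\mathcal I^+=(\mathcal I,x^{(1)},\dots,x^{(N)})$. We have shown that, given $\mathcal I^+$, the index $j^*$ is uniform on

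$$V=\{j:\ \|x^{(j)}-z\|\le1\}.$$

By Lemma 5, $\mathcal I$ determines all displacements in the replicated runs, including $\Delta$. So $\mathcal I^+$ determines the certified indices and their groups. It also determines $\|\bar x\|$, which is the common norm of the $x^{(j)}$. When $\Gamma\ne\emptyset$, the pair $(\mathcal I^+,\Gamma)$ determines the whole query sequence, and given this pair, $j^*$ is uniform on $\Gamma\cap V$.

Let $E$ be the event that $\Gamma\ne\emptyset$, that $\|z+\Delta\|\le M^{-3}$, and that the points $x^{(j)}$ are pairwise more than $2r$ apart. This event is determined by $(\mathcal I^+,\Gamma)$. On $E$, every certified index belongs to $V$. Hence $\theta=x^{(j^*)}-z$ is conditionally uniform on at least $L$ points, and no ball of radius $r$ contains two of them. For every estimator,

$$\mathbb P\big(\|\widehat X^{\rm adv}-\theta\|\le r,\ E\big)\le1/L\le\delta^{\rm adv}/2.\tag{10}$$

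*Step 3: the event $E$ is likely.* Each claim below fails with probability at most $CM^{-2}$.

(i) *The true index is certified.* By (9), $\|z\|\le6Q\rho\le1/8$, so $\|\bar x\|\le2$. Lemma 5 gives $\|z+\Delta\|\le M^{-3}$. Also $\|\theta\|\le1-2M^{-3}$ except with probability $2dM^{-3}$. Since $\bar x+\Delta=\theta+(z+\Delta)$, the index $j^*$ is certified.

(ii) *The sphere of decoys is large.* We have $\|\theta\|\ge2/3$ except with probability $(2/3)^d$. By (F3),

$$\|\Pi\theta\|\ge\sqrt p/2,\qquad\|\Pi z\|\le12Q\rho\sqrt p\le\sqrt p/4 .$$

Thus $b\ge\sqrt p/4>2r$.

(iii) *At least $L$ decoys are certified.* Let $v=-\Pi\Delta/\|\Pi\Delta\|$. If $\Pi\Delta=0$, let $v$ be a unit vector of $S$ chosen as a function of $S$. For $j\ne j^*$,

$$\|x^{(j)}+\Delta\|^2-\|\bar x+\Delta\|^2=-2\|\Pi\Delta\|\big(b\langle w_j,v\rangle-\langle\bar x,v\rangle\big).$$

By (i), $j$ is therefore certified whenever $\langle w_j,v\rangle\ge\langle\bar x,v\rangle/b$.

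The vector $v$ is independent of $\theta$, so (F2) gives $\langle\theta,v\rangle\le2\sqrt{\ell/d}$ except with probability $M^{-2}$. Together with (ii), this yields

$$\frac{\langle\bar x,v\rangle}b\le a:=8\sqrt{\ell/k}+48Q\rho\le\frac12 .$$

Given $S$, $v$ and $j^*$, the events $\langle w_j,v\rangle\ge a$ are independent. By (F2), each has probability at least $\exp(-C(k\rho^2+\ell))$. Choose $C_1$ so that the expected number of these events is at least $M^2\ge2L$. By Chebyshev's inequality, at least $L$ of them occur except with probability $4M^{-2}$.

(iv) *The points are separated.* With $C_1$ now fixed, choose the constants in (3) so that $\log N\le k/32$. In each pair of the unit vectors $\Pi x^{(j)}/b$, at least one is uniform in $S$ and conditionally independent of the other. By (F2), all their pairwise inner products are at most $1/2$, except with probability $N^2e^{-k/8}\le e^{-k/16}$. The pairwise distances between the $x^{(j)}$ are then at least $b>2r$.

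Together, (i)–(iv) give $\mathbb P(E^c)\le CM^{-2}$. By (10) and Step 1, every adversary in the real process succeeds with probability at most

$$\delta^{\rm adv}/2+CM^{-2}\le\delta^{\rm adv},$$

where we used $M\ge d/\delta^{\rm adv}$ and $d\ge C$. ∎

### B.3 Proof of Corollary 1

Under the hypotheses, $\ell=O(\log d)$ and $T_0(\epsilon,\delta)/\delta^{\rm adv}=d^{O(1)}$.

For (a), privacy at one radius implies privacy at all smaller radii, so we may take $r=d^{-1/4-\zeta}$. The choice $\Lambda=d^{2\zeta}$ satisfies (3) for large $d$. It gives $\Lambda^2dr^4=1$ and $\ell^2/\log\Lambda=O(\zeta^{-1}\log d)$, so Theorem 2 gives the claim.

For (b), take $\Lambda$ to be a large constant. Since $dr^4\ge\log^2d$, Theorem 2 gives $\log T^*=O(dr^4)$, and Theorem 1 gives $\log T^*=\Omega(dr^4)$. ∎
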